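# Estimation and organization of row and column geometry from a single Gaussian matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In many data matrices both the rows and the columns are dependent, and only one matrix is observed. We ask how much of the two underlying geometries can be recovered when the $n\times p$ matrix is centered Gaussian with covariance $\Sigma\otimes\Gamma$. Neither factor is assumed to be well conditioned.

We first show that if $\Sigma$ lies in an algebraic model of size $D$, it can be estimated up to scale at the rate $D\log n/\min(n,p)$, with $\Gamma$ unknown and arbitrary. Covariances generated by an unknown partition tree form such a model, with $D=O(n)$, and for them the rate is minimax. The loss is a squared relative Frobenius error in which each eigenvalue contributes at most one. The estimator tolerates model error and low-rank corruption, but is not claimed to be efficient.

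We then give polynomial-time procedures for the case where $\Sigma$ is the Green's function of an unknown weighted graph. With probability $0.99$, $O(\log n)$ columns determine its resistance metric up to scale and a polylogarithmic factor. When both factors are of this kind, this yields a Mixed-Hölder organization of the matrix. If the metric has bounded doubling dimension and $p\ge C\log n$, one more step recovers all distances, up to a common scale, with relative error $O(\sqrt{\log n/p}+n^{-1/4}\,\mathrm{polylog}\,n)$. This is optimal for $p\le\sqrt n/\mathrm{polylog}\,n$.

## 1. Introduction

We consider the following problem. A matrix is generated by a process with one hidden geometry on its rows and another on its columns. Given the matrix alone, find these geometries.

Gavish and Coifman [11] proposed to describe a matrix by two metrics, or two partition trees, in which it is Mixed Hölder. They regarded these structures as stand-ins for the row and column covariances, which cannot in general be estimated together from one matrix. They also asked which data generating processes yield such organizations, and for procedures with performance guarantees. We address these questions for the Gaussian model from which their discussion starts.

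### 1.1. Row and column covariance in data analysis

The separable Gaussian model is a standard description of transposable arrays [1, 8]. Its basic difficulty is that $p$ strongly dependent columns may contribute no more to the sample covariance $MM^T$ than one column does. Zhou [20] estimates both factors from one matrix under sparsity and spectral conditions. Franks, Oliveira, Ramachandran and Walter [10] need no bound on condition numbers, but use several independent matrices.

The work closest to ours is that of McCullagh [14] and Hoff [12]. McCullagh eliminates an arbitrary column covariance by keeping only the span of $k$ columns. He computes the Fisher information of this span for a scalar parameter and finds it proportional to $k(n-k)$. His motivating example is the estimation of a phylogenetic tree. Hoff shows that a test based on the span cannot have nontrivial power against all row covariances, and that the likelihood of the span is unbounded even over spiked models.

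We use the same reduction. Our contribution is a finite-sample theory for models with many parameters, based on a bounded criterion in place of the likelihood.

### 1.2. Row and column covariance in matrix organization

The organization procedures of [11], and later variants such as [16], use a geometry on one axis to improve the geometry on the other. They begin with Euclidean distances between rows or between columns. Under an unfavorable $\Gamma$, the distances between rows are essentially those of a one-dimensional projection.

If the row tree were known, one could remove the column dependence with Felsenstein's independent contrasts [9]. We show how to obtain adequate contrasts from the matrix itself.

### 1.3. Overview and main results

Let $M$ have row set $X=\{1,\dots,n\}$ and column set $Y=\{1,\dots,p\}$, and put $N=\min(n,p)$.

**Definition 1.** $M$ is a *separable Gaussian matrix* if it is centered Gaussian and
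$$\operatorname{Cov}\big(M(x,y),M(x',y')\big)=\Sigma(x,x')\,\Gamma(y,y')$$
for positive definite $\Sigma$ and $\Gamma$.

Each factor is determined only up to scale. Statements about the rows apply to the columns by transposition.

In §2 we introduce the loss, the covariance models and the resistance metric. In §3 we prove two lemmas on orthogonal projections.

In §4 we prove the estimation theorem. For every algebraic model of size $D$ and every $\Gamma$, the loss is $O(D\log n/N)$. Suppose, for example, that $n\asymp p$ and that both factors come from unknown partition trees. Then both are estimated with loss $O(\log n)$. In other words, after rescaling, all but $O(\varepsilon^{-2}\log n)$ eigenvalues of each estimate relative to the truth lie within $1\pm\varepsilon$.

In §5 we assume that $\Sigma$ comes from a weighted graph, with no restriction on its degrees or weights. We recover the row metric within a polylogarithmic factor. When $\Gamma$ also comes from a graph, we organize $M$ after reading $O((n+p)\log np)$ entries. In §6 we refine the metric to relative accuracy $1\pm\varepsilon$ under a doubling condition. In §7 we prove lower bounds.

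Throughout, $C$ and $c$ are positive absolute constants, and $n$ exceeds an absolute constant. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Running times count arithmetic operations.

## 2. Basics I: Loss, models and networks

We can write
$$M=\Sigma^{1/2}ZT,\tag{1}$$
where $Z$ has independent standard Gaussian entries, $T$ is upper triangular, and $T^TT=\Gamma$. Let $M_{[k]}$ denote the first $k$ columns of $M$. By (1), their span is that of $\Sigma^{1/2}Z_{[k]}$, whatever $\Gamma$ may be.

### 2.1. The loss

**Definition 2.** For positive definite $A$ and $B$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $AB^{-1}$. Define
$$\delta(A,B)^2=\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2,\qquad \Delta(A,B)=\min_{a>0}\delta(A,aB)^2 .$$

Both quantities are symmetric and invariant under a change of basis. For matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, $\delta(A,B)$ is comparable to $\|A-B\|_F$. In general each eigenvalue contributes at most one. This cap is natural in view of [12], since the column span cannot reveal a spike of unknown direction.

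We have
$$\Delta(A,A'')\le4\Delta(A,A')+4\Delta(A',A'').\tag{2}$$
Indeed, Weyl's inequality gives $\lambda_{2i-1}(AA''^{-1})\le\lambda_i(AA'^{-1})\lambda_i(A'A''^{-1})$. Take logarithms, apply the increasing subadditive function $u\mapsto\tanh(u_+/2)$, square and sum. Then do the same for the inverses.

We will use the matrix
$$\Phi(S,S')=\tanh h,\qquad e^{2h}=S^{1/2}S'^{-1}S^{1/2}.$$
It satisfies $\|\Phi\|\le1$ and $\|\Phi\|_F=\delta(S,S')$.

### 2.2. Covariance models

**Definition 3.** An *algebraic model of size $D\ge 1$* is a semialgebraic cone $\mathcal S$ of positive definite $n\times n$ matrices that is covered by at most $n^D$ sets of the form
$$\{F(\theta)/f(\theta):\theta\in\mathbb R^D,\ f(\theta)\ne0\}.$$
Here $f$ and the entries of $F$ are polynomials of degree at most $n^2$.

A partition tree on $X$ is a nested sequence of partitions, from $\{X\}$ down to singletons. Its sets are called folders. There are $n^{O(n)}$ possible families of folders, each with fewer than $2n$ members. Each of the following is therefore a model of size $O(n)$, *with the tree unknown*.

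1. **Brownian covariances** $\sum_I\sigma_I^2\mathbf 1_I\mathbf 1_I^T$, where $I$ runs over the folders of a partition tree and $\sigma_I>0$ for singletons.
2. **Haar covariances** $\sum_\psi\lambda_\psi\psi\psi^T$, where $\psi$ runs over the Haar basis of a binary partition tree and $\lambda_\psi>0$.

Toeplitz covariances also have size $O(n)$. Factor models with $r$ factors have size $O(nr)$. Covariances whose inverse has at most $s$ nonzero entries have size $O(s)$.

None of these sets is compact, even up to scale. The next lemma substitutes for compactness.

**Lemma 1.** *Let $\mathcal S$ be a model of size $D$ and let $S_0\in\mathcal S$. The family $\mathcal F=\{\Phi(S_0,S):S\in\mathcal S\}$ has an $n^{-2}$-net in the Frobenius norm with at most $n^{CD}$ elements.*

*Proof.* The entries of $\Phi$ lie in $[-1,1]$. It suffices to count the possible positions of these entries relative to a grid of mesh $n^{-3}$. For $D>n^2$ the trivial count is enough, so assume $D\le n^2$. We have
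$$\Phi(S_0,S)=2S_0^{1/2}(S_0+S)^{-1}S_0^{1/2}-I .$$
On each set in Definition 3, the entries are thus ratios $g_{xx'}/g$ of polynomials of degree at most $n^3$, with $g\neq0$. Their positions are determined by the signs of the $O(n^5)$ polynomials $g\cdot(g_{xx'}-ug)$, where $u$ runs over the grid.

A family of $m\ge D$ polynomials of degree at most $q$ in $D$ variables has at most $(Cqm/D)^D$ sign patterns [17]. The lemma follows. ∎

### 2.3. Network covariances

**Definition 4.** $\Sigma$ is a *network covariance* if $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. For a pair $e=\{x,x'\}$, put $b_e=\mathbf 1_x-\mathbf 1_{x'}$ and
$$R(e)=R(x,x')=b_e^T\Sigma b_e .$$

Thus $\Sigma$ is the Green's function of a weighted graph with a grounded vertex. The class is closed under restriction to subsets of $X$, since Schur complements preserve the sign conditions. It contains all Brownian covariances, which arise by giving the tree edge above $I$ the resistance $\sigma_I^2$.

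Eliminating the grounded vertex gives a connected graph on $X$, with weights $w_e\ge0$ and Laplacian $L$. For every $a$ with zero sum, $a^T\Sigma a=a^TL^+a$. Write $\mathcal E(f)=f^TLf$. Then $R$ is the effective resistance metric, and the following facts are standard [13]:
$$R(e)=\max_f\frac{(b_e^Tf)^2}{\mathcal E(f)},\qquad \sum_ew_eR(e)=n-1,\qquad |b_e^T\Sigma b_{e'}|\le\min\{R(e),R(e')\}.\tag{3}$$
The second is Foster's identity, and the third follows from the maximum principle.

## 3. Basics II: Projections

Our estimator rests on the way an orthogonal projection moves when the inner product changes. The derivative formula below is familiar from the study of leverage scores. We use it to obtain bounds that depend only on the bounded matrix $\tanh h$.

**Lemma 2.** *Let $h$ be symmetric and put $\Phi=\tanh h$. Let $P$ and $P_h$ be the orthogonal projections onto subspaces $V$ and $e^hV$. Let the columns of $U$ be an orthonormal basis of $V$. Then*

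1. $\operatorname{tr}\Phi(P_h-P)\ge\frac15\|[\Phi,P]\|_F^2$;
2. $\operatorname{tr}\Phi^2(P_h-P)\le2\operatorname{tr}\Phi(P_h-P)$;
3. $\|P_h-P\|_F\le C\|\Phi\|_F$;
4. $\delta(U^Te^{2h}U,I)^2\le\operatorname{tr}\Phi^2(P+P_h)$.

*Proof.* We may assume that $h$ is diagonal. For a diagonal $g$, let $Q(s)$ be the projection onto $e^{sg}V$. Then $\dot Q=(I-Q)gQ+Qg(I-Q)$, so $\|\dot Q\|_F=\|[g,Q]\|_F$. For a diagonal $f$,
$$\frac d{ds}\operatorname{tr}fQ=\sum_{i,j}(f_i-f_j)(g_i-g_j)Q_{ij}^2.\tag{4}$$
This is nonnegative whenever $f$ and $g$ are nondecreasing functions of $h$. Taking $f=2\Phi-\Phi^2$ and $g=h$ proves (ii).

For (i), take $f=\Phi$ and pass from $V$ to $e^hV$ in two stages, first with $g=\Phi$ and then with $g=h-\Phi$. The second stage contributes a nonnegative amount. In the first stage, (4) equals $v(s)^2$, where $v=\|[\Phi,Q]\|_F$. Moreover $|\dot v|\le2\|\dot Q\|_F=2v$. The first stage therefore contributes at least $v(0)^2\int_0^1e^{-4s}ds\ge v(0)^2/5$.

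For (iii), write $h=h_1+h_2$, where $h_1$ keeps the entries of modulus at most one. The stage $g=h_1$ moves the projection by at most $2\|h_1\|_F\le C\|\Phi\|_F$. The matrix $e^{h_2}-I$ has rank $r\le C\|\Phi\|_F^2$. The second stage therefore leaves a subspace of codimension at most $r$ in place, and moves the projection by at most $\sqrt{2r}$.

For (iv), let $v_j\in V$ be orthonormal eigenvectors of the compression of $e^{2h}$ to $V$, with eigenvalues $\lambda_j$. The vectors $v_j'=e^hv_j/\sqrt{\lambda_j}$ are an orthonormal basis of $e^hV$. Since $e^{2h}-I=\Phi(e^{2h}+I)$,
$$\frac{\lambda_j-1}{\lambda_j+1}=\frac{\langle v_j,\Phi v_j\rangle+\lambda_j\langle v_j',\Phi v_j'\rangle}{1+\lambda_j}.$$
The square of the right side is at most $|\Phi v_j|^2+|\Phi v'_j|^2$. Now sum over $j$. ∎

**Lemma 3.** *Let $P$ be a uniformly random projection of rank $k\le n/2$, and put $\beta=k/n$. Let $\Phi$ be symmetric with $\|\Phi\|\le1$, and let $\Phi^\circ$ be its traceless part. For $t\ge1$, with probability at least $1-Ce^{-t}$,*
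$$|\operatorname{tr}\Phi(P-\beta I)|\le C\,\frac{\sqrt{kt}\,\|\Phi\|_F+t}{n},\qquad
\|[\Phi,P]\|_F\ge\sqrt{2\beta/3}\,\|\Phi^\circ\|_F-C\sqrt{t/n}.$$

*Proof.* Realize $P$ as the projection onto the span of an $n\times k$ standard Gaussian matrix $G$. Then $\mathbb E[GG^T\mid P]=nP$. By Jensen's inequality, for $|\theta|\le1/4$,
$$\mathbb E\,e^{\theta n\operatorname{tr}\Phi(P-\beta I)}\le\mathbb E\,e^{\theta\operatorname{tr}\Phi(GG^T-kI)}\le e^{2\theta^2k\|\Phi\|_F^2}.$$
This gives the first inequality.

For a random orthonormal pair $u,v$ we have $\mathbb E\langle u,\Phi v\rangle^2=\|\Phi^\circ\|_F^2/((n-1)(n+2))$. Hence
$$\mathbb E\|[\Phi,P]\|_F^2=\frac{2k(n-k)}{(n-1)(n+2)}\|\Phi^\circ\|_F^2\ge\frac{2\beta}3\|\Phi^\circ\|_F^2 .$$
Write $P=OP_0O^T$ with $O$ uniform in $SO(n)$. The function $\|[\Phi,P]\|_F$ is $4$-Lipschitz in $O$, for the Frobenius norm. Such a function deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ [15]. The second inequality follows. ∎

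## 4. Estimation

### 4.1. The estimator

Fix a model $\mathcal S$. Put $k=\min(p,\lfloor n/2\rfloor)$ and $\beta=k/n$. Let $V$ be the span of the first $k$ observed columns, enlarged to dimension $k$ if necessary. For $S\in\mathcal S$, let $P_S$ be the projection onto $S^{-1/2}V$.

If $S$ is the true covariance, then $P_S$ is uniformly distributed and has mean $\beta I$. We test this in the direction of each competitor $S'$.

**Definition 5.** Put
$$g(S,S')=\operatorname{tr}\Phi(S,S')(\beta I-P_S),\qquad s(S)=\sup_{S'\in\mathcal S}\Big\{g(S,S')-\frac\beta{60}\,\delta(S,S')^2\Big\}.$$
The estimator $\hat\Sigma$ is any element of $\mathcal S$ with $s(\hat\Sigma)\le\inf_{\mathcal S}s+1/n$.

The score is semialgebraic, so a measurable choice exists. It does not change when $S$ is rescaled. The use of bounded pairwise comparisons is in the spirit of $\rho$-estimation [3].

### 4.2. The estimation theorem

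**Theorem 1.** *Let $\mathcal S$ be an algebraic model of size $D$. Let $M$ be a separable Gaussian matrix with arbitrary factors $\Sigma,\Gamma$. Fix $S_0\in\mathcal S$ and $u\ge1$. The following hold with probability at least $1-e^{-u}$.*

1. *For every $r\ge0$ and every matrix $E$ of rank at most $r$, which may depend on $M$, the estimator computed from $M+E$ satisfies*
$$\Delta(\hat\Sigma,\Sigma)\le C\,\frac{D\log n+u+n\big(\Delta(S_0,\Sigma)+r\big)}{N}.$$
2. *If $\Sigma=S_0$, $E=0$ and $p\le n/2$, then $\hat\Gamma=M^T\hat\Sigma^{-1}M$ satisfies*
$$\Delta(\hat\Gamma,\Gamma)\le C\,\frac{p^2+D\log n+u}{n}.$$

In (ii), $p^2/n$ is the usual error for an unstructured covariance estimated from $n$ independent rows. Only the term $D\log n/n$ is paid for not knowing the row geometry.

*Proof.* Put $\omega=\Delta(S_0,\Sigma)$ and
$$\tau=\frac{D\log n+u}n+\omega+r,\qquad P'=P_{S_0}.$$

*Step 1: $P'$ is close to a uniform projection.* Rescale $\Sigma$ so that $\delta(S_0,\Sigma)^2=\omega$. By polar decomposition, $S_0^{-1/2}\Sigma^{1/2}=e^{h_0}O$, where $O$ is orthogonal and $\|\tanh h_0\|_F^2=\omega$. Let $P$ be the projection onto the span of $OZ_{[k]}$. It is uniform.

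Adding $E$ leaves a subspace of codimension at most $r$ in the column span unchanged. Together with Lemma 2(iii), this gives
$$\|P'-P\|_F^2\le C(\omega+r)\le C\tau .$$

*Step 2: Uniform bounds.* Apply Lemma 3 to $\Phi$ and $\Phi^2$ for every $\Phi$ in the net of Lemma 1, with $t=C(D\log n+u)$. Passing from the net to $\mathcal F$ costs $O(1/n)$, which is $O(\tau)$. With probability at least $1-e^{-u}/2$, every $\Phi\in\mathcal F$ therefore satisfies
$$|\operatorname{tr}\Phi(P-\beta I)|\le\frac\beta{120}\|\Phi\|_F^2+C\tau,\qquad\|\Phi P\|_F^2\le2\beta\|\Phi\|_F^2+C\tau,\tag{5}$$
and
$$\|[\Phi,P]\|_F\ge\sqrt{2\beta/3}\,\|\Phi^\circ\|_F-C\sqrt\tau .$$
This event does not involve $E$.

Put $Q=P'-P$. Since $Q=PQ+QP+Q^2$, we have
$$|\operatorname{tr}\Phi Q|\le2\|\Phi P\|_F\|Q\|_F+\|Q\|_F^2 .$$
Also $\|[\Phi,Q]\|_F\le2\|Q\|_F$. By Step 1, every $\Phi\in\mathcal F$ then satisfies
$$|\operatorname{tr}\Phi(P'-\beta I)|\le\frac\beta{60}\|\Phi\|_F^2+C\tau,\qquad\|[\Phi,P']\|_F^2\ge\frac\beta3\|\Phi^\circ\|_F^2-C\tau.\tag{6}$$
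The first inequality says that $s(S_0)\le C\tau$. Hence $s(\hat\Sigma)\le C\tau$ as well.

*Step 3: Two covariances with small scores are close.* By continuity we can rescale $\hat\Sigma$ so that $\Phi=\Phi(S_0,\hat\Sigma)=\tanh h$ has trace zero. Write $\hat\Sigma^{-1/2}S_0^{1/2}=O'e^h$ with $O'$ orthogonal. Then
$$P_{\hat\Sigma}=O'P'_hO'^T,\qquad\Phi(\hat\Sigma,S_0)=-O'\Phi O'^T,$$
where $P'_h$ is the projection onto $e^hS_0^{-1/2}V$. It follows that
$$\operatorname{tr}\Phi(P'_h-P')=g(S_0,\hat\Sigma)+g(\hat\Sigma,S_0)\le\frac\beta{30}\|\Phi\|_F^2+C\tau.\tag{7}$$
By Lemma 2(i) and (6), the left side is at least $\frac\beta{15}\|\Phi\|_F^2-C\tau$. Therefore
$$\beta\,\delta(S_0,\hat\Sigma)^2=\beta\|\Phi\|_F^2\le C\tau.\tag{8}$$
Part (i) follows from (2), since $k\asymp N$.

*Step 4: The column covariance.* In part (ii) we have $k=p$, and we may take $P'=P$. Let $U$ be an orthonormal basis of the span of $Z$. By Lemma 2(iv) and (ii), followed by (5), (7) and (8),
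$$\delta(\hat\Gamma,M^T\Sigma^{-1}M)^2=\delta(U^Te^{2h}U,I)^2\le2\|\Phi P\|_F^2+2\operatorname{tr}\Phi(P_h-P)\le C\tau .$$

Next, $M^T\Sigma^{-1}M=T^TZ^TZT$. Let $\sigma_j$ be the singular values of $Z/\sqrt n$. Then
$$\Delta(M^T\Sigma^{-1}M,\Gamma)\le2\sum_j(\sigma_j-1)^2 .$$
The square root of the sum is an $n^{-1/2}$-Lipschitz function of $Z$. The mean of the sum is at most $\mathbb E\|Z^TZ/n-I\|_F^2=p(p+1)/n$. By Gaussian concentration, the sum is at most $C(p^2+u)/n$ with probability at least $1-e^{-u}/2$. Now apply (2). ∎

The allowance for model error extends the theorem to classes of full dimension.

**Corollary 1.** *There is an estimator such that, for every network covariance $\Sigma$ and every $\Gamma$, with probability at least $1-1/n$,*
$$\Delta(\hat\Sigma,\Sigma)\le C\,\frac nN\sqrt{n\log n}.$$

*Proof.* Every Laplacian on $n+1$ vertices is approximated, within factors $1\pm\varepsilon$ as a quadratic form, by a Laplacian with $O(n/\varepsilon^2)$ edges [5]. Apply Theorem 1 to the model of covariances whose inverse has $O(n/\varepsilon^2)$ nonzero entries. It has size $O(n/\varepsilon^2)$ and contains an $S_0$ with $\Delta(S_0,\Sigma)\le C\varepsilon^2n$. Take $\varepsilon^4=\log n/n$. ∎

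## 5. Coherent matrix organization

The loss $\Delta$ ignores a few directions, and those directions may carry the coarse levels of a tree. To organize a matrix we need control of every distance. We now obtain such control for network covariances.

### 5.1. Procedure 1: A metric from few columns

Put $k_0=\lceil C\log n\rceil$. Call the first $k_0+1$ rows the *seeds*.

1. Give each pair $e$ of seeds the length $\ell_e=(b_e^TM_{[1]})^2$, using only the first column. Find a minimum spanning tree for these lengths.
2. Let $B$ be the $n\times k_0$ matrix with columns $b_e/\sqrt{\ell_e}$, one for each edge of this tree.
3. For every pair $e$ of rows, output
$$R_0(e)=\big|b_e^TM_{[k_0]}\,(B^TM_{[k_0]})^{-1}\big|^2 .$$

One column gives very rough distances, but on $O(\log n)$ seeds they are wrong by only a polylogarithmic factor. This is enough to whiten $O(\log n)$ columns, which then serve all the rows.

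**Theorem 2.** *Let $\Sigma$ be a network covariance and let $\Gamma$ be arbitrary. Suppose that $p\ge k_0$ and $1/n\le\eta\le1/2$. Put $K=C\eta^{-4}\log^{10}n$. With probability at least $1-\eta$ there is $a>0$ such that*
$$aR(e)\le R_0(e)\le KaR(e)\qquad\text{for all pairs }e.$$

*Proof.* Each ratio $\ell_e/R(e)$ is $T_{11}^2$ times a $\chi^2_1$ variable. There are at most $k_0^2$ seed pairs. With probability at least $1-\eta/3$, all these ratios lie in $[m_-,m_+]$, where
$$m_-=c\,T_{11}^2\eta^2k_0^{-4},\qquad m_+=T_{11}^2k_0 .$$

Let $L_*=\sum_ew_eb_eb_e^T$ be the Laplacian of the network restricted to the seeds. We compare $L_*$ with $BB^T$, using the spanning tree argument for Vaidya's preconditioners [6]. By (3), $b_eb_e^T\preceq R(e)L_*$, so
$$BB^T\preceq(k_0/m_-)L_* .$$
Conversely, the tree path joining the ends of a seed pair $e$ has at most $k_0$ edges, each of length at most $\ell_e$. By Cauchy–Schwarz, $b_eb_e^T\preceq k_0\ell_eBB^T$. Foster's identity then gives
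$$L_*\preceq k_0\sum_ew_e\ell_e\,BB^T\preceq k_0^2m_+BB^T .$$
Hence $B^T\Sigma B$ has condition number at most $k_0^3m_+/m_-\le Ck_0^8/\eta^2$.

Let $Q$ be an orthonormal basis of the image under $\Sigma^{1/2}$ of the zero-sum vectors supported on the seeds. It is deterministic. Write $\Sigma^{1/2}B=QA$, so that $A^TA=B^T\Sigma B$. Put
$$G=Q^TZ_{[k_0]},\qquad z_e=Z_{[k_0]}^T\Sigma^{1/2}b_e .$$
The factor $T$ cancels in the definition of $R_0$, and
$$R_0(e)=|z_e^TG^{-1}A^{-T}|^2 .$$

The matrix $G$ is a square standard Gaussian matrix. Its condition number is at most $Ck_0/\eta$ with probability at least $1-\eta/3$ [7]. With probability at least $1-\eta/3$, we also have $k_0/2\le|z_e|^2/R(e)\le2k_0$ for all pairs. On the intersection of the three events, the ratios $R_0(e)/R(e)$ differ by a factor of at most $Ck_0^{10}/\eta^4$. ∎

### 5.2. From metrics to partition trees

We use the definitions of [11]. For $I\subset X$, write $|I|=\#I/n$. The tree distance $\rho_{\mathcal T}(x,x')$ between distinct points is the measure of the smallest folder containing both. Write $M\in MH(A,\alpha)$ for a tree pair if
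$$|M(x,y)-M(x',y)-M(x,y')+M(x',y')|\le A\,\rho_{\mathcal T_X}(x,x')^\alpha\rho_{\mathcal T_Y}(y,y')^\alpha$$
for all $x,x',y,y'$. Call a tree *$b$-balanced* if each folder has at least a fraction $b$ of the points of its parent.

We turn the Euclidean metric $\hat\rho=\sqrt{R_0}$ into a tree by Christ's construction [18]. Put $s_j=2\cdot8^{-j}\operatorname{diam}_{\hat\rho}X$. Choose nested maximal $s_j$-separated sets. Attach each point of the $(j+1)$-st set to a nearest point of the $j$-th set. The folders at level $j$ are the sets of descendants of the points of the $j$-th set. Repeated levels are skipped, so the construction takes polynomial time.

**Corollary 2.** *Let $\Sigma$ and $\Gamma$ be network covariances, with resistance metrics $R_X$ and $R_Y$. Suppose that $N\ge C\log np$ and $1/N\le\eta\le1/2$. Put $K=C\eta^{-4}\log^{10}np$. Apply Procedure 1 and the tree construction to $M$ and $M^T$. This reads $O((n+p)\log np)$ entries. With probability at least $1-3\eta$, the following hold.*

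1. *Every mixed difference of $M$ is at most $C\sqrt{R_X(x,x')R_Y(y,y')\log np}$ in modulus. The computed metrics agree with $\sqrt{R_X}$ and $\sqrt{R_Y}$, up to scale, within a factor $\sqrt K$.*
2. *Suppose that some $b$-balanced trees satisfy $\sqrt{R_X}\le A_X\rho_{\mathcal T_X}^\alpha$ and $\sqrt{R_Y}\le A_Y\rho_{\mathcal T_Y}^\alpha$, where $0<\alpha\le1$. Then, for the computed trees,*
$$M\in MH\big(CKb^{-2\alpha}A_XA_Y\sqrt{\log np},\ \alpha\big).$$

The procedure does not need to know $\alpha$, $b$, $A_X$ or $A_Y$. The computed trees need not be balanced.

*Proof.* A mixed difference is Gaussian with variance $R_X(x,x')R_Y(y,y')$. Part (i) follows from a union bound and Theorem 2.

For (ii), rescale so that $\sqrt{R_X}\le\hat\rho\le\sqrt{KR_X}$. Let $J$ be a computed folder at level $j$, with center $z$. Every point lies within $8s_j/7$ of its level-$j$ ancestor, so $J$ has diameter at most $16s_j/7$. If $\hat\rho(x,z)\le s_j/4$, then the level-$(j+1)$ ancestor of $x$ is within $s_j/4+s_j/7<s_j/2$ of $z$. Hence $x\in J$.

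Put $v=(s_j/(4A_X\sqrt K))^{1/\alpha}$. By the preceding paragraph, $J$ contains every folder of $\mathcal T_X$ that contains $z$ and has measure at most $v$. If $v\ge1$, then $J=X$, whose $\sqrt{R_X}$-diameter is at most $A_X$. Otherwise, balance gives $|J|\ge bv$. In both cases the $\sqrt{R_X}$-diameter of $J$ is at most $10A_X\sqrt K(|J|/b)^\alpha$.

The same argument applies to $Y$. Now use (i). ∎

## 6. Refinement

We now use the rough geometry of all the rows to whiten more columns, and then measure the rows again. This is one step of an alternating organization procedure.

Say that $R$ has *doubling dimension at most $d$*, where $d\ge1$, if every $R$-ball is covered by $2^d$ balls of half its radius.

### 6.1. Procedure 2: One alternating step

Run Procedure 1, and let $K$ be as in Theorem 2. Put $k=\min(p,\lfloor\sqrt n\rfloor)$.

1. For each row $x$, put $\hat\nu_x=\min_{x'\ne x}R_0(x,x')$. Call a pair $e=\{x,x'\}$ a *candidate at $x$* if $R_0(e)\le K\hat\nu_x$.
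2. At each $x$, select at most $k_0$ candidates so that the vector $b_e^TM_{[k_0]}$ of every candidate is a combination of the selected vectors, with coefficients in $[-2,2]$. Such a selection is a barycentric spanner, and is found in polynomial time [2].
3. Let $B_1$ have the columns $b_e/\sqrt{\hat\nu_x}$, for all $x$ and all $e$ selected at $x$.
4. Apply Gram–Schmidt to the first $k$ columns of $M$, in order, for the form $v^TB_1B_1^Tv'$. Call the resulting vectors $q_1,\dots,q_k$. Output
$$\hat R(e)=\sum_{j=k_0+1}^k(b_e^Tq_j)^2 .$$

Step 2 guards against selection bias. Pairs chosen because they look close on the first $k_0$ columns could be nearly degenerate on those columns. The spanner rules this out.

### 6.2. The refinement theorem

**Theorem 3.** *Let $\Sigma$ be a network covariance whose resistance metric has doubling dimension at most $d$. Let $\Gamma$ be arbitrary, and let $1/n\le\eta\le1/2$. Suppose that*
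$$\varepsilon=C\sqrt{\frac{\log n}p}+\Big(\frac{2^d\log n}\eta\Big)^{Cd}n^{-1/4}\le\frac12 .$$
*Then with probability at least $1-2\eta$ there is $a>0$ such that*
$$(1-\varepsilon)\,aR(e)\le\hat R(e)\le(1+\varepsilon)\,aR(e)\qquad\text{for all pairs }e .$$

*Proof.* Work on the event of Theorem 2. Rescaling $R_0$ only rescales the output, so assume $R\le R_0\le KR$. Let $\nu_x=\min_{x'\ne x}R(x,x')$, and let $e_x$ be a deterministic pair attaining this minimum. Then $\nu_x\le\hat\nu_x\le K\nu_x$. The pair $e_x$ is a candidate at $x$, and every candidate at $x$ has $R(e)\le K^2\nu_x$.

Define
$$H=\Sigma^{1/2}B_1B_1^T\Sigma^{1/2},\qquad H_*=\sum_x\nu_x^{-1}\,\Sigma^{1/2}b_{e_x}b_{e_x}^T\Sigma^{1/2}.$$
Then $\operatorname{tr}H\ge n/K$ and $\operatorname{tr}H_*=n$. By Lemma 4 below, both matrices have norm at most $\Lambda=(2^dK)^{Cd}$. The hypothesis on $\varepsilon$, with its constant large enough, gives $k\ge2k_0$ and $k\Lambda K\le cn$.

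We use a standard consequence of the Hanson–Wright inequality and a net argument [19]. If $A\succeq0$ is fixed, $G$ is standard Gaussian with $m$ columns, and $m\|A\|\le\operatorname{tr}A$, then
$$\Big\|\frac{G^TAG}{\operatorname{tr}A}-I\Big\|\le C\sqrt{\frac{m\|A\|}{\operatorname{tr}A}}\tag{9}$$
with probability at least $1-2e^{-m}$.

Split $Z_{[k]}=[Z_0,Z_1]$, where $Z_0$ has $k_0$ columns. The matrix $H$ is a function of $Z_0$. Put $G_0=Z_0^THZ_0$. The spanner property is unaffected by the invertible factor in (1). By Cauchy–Schwarz, and then (9) for the deterministic matrix $H_*$,
$$G_0\succeq\frac{Z_0^TH_*Z_0}{4k_0K}\succeq\frac n{8k_0K}\,I.\tag{10}$$

Since $T$ is triangular, we may carry out step 4 on $\Sigma^{1/2}Z_{[k]}$. Put
$$\Xi=G_0^{-1}Z_0^THZ_1,\qquad H'=H-HZ_0G_0^{-1}Z_0^TH,\qquad z_i=Z_i^T\Sigma^{1/2}b_e .$$
Then
$$\hat R(e)=(z_1-\Xi^Tz_0)^T\,(Z_1^TH'Z_1)^{-1}\,(z_1-\Xi^Tz_0).\tag{11}$$

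Condition on $Z_0$. We have $0\preceq H'\preceq H$ and $\operatorname{tr}H'\ge n/K-k_0\Lambda\ge n/(2K)$. By (9),
$$\|Z_1^TH'Z_1/\operatorname{tr}H'-I\|\le C\sqrt{k\Lambda K/n}.$$
By (10), $\|G_0^{-1}Z_0^TH\|^2\le8\Lambda k_0K/n$. The norm bound for a $k_0\times(k-k_0)$ Gaussian matrix then gives
$$\|\Xi\|^2\le Ck\Lambda k_0K/n .$$
Finally, the $\chi^2$ tail bounds give, for all pairs at once,
$$|z_0|^2\le2k_0R(e),\qquad|z_1|^2=(k-k_0)R(e)\big(1+O(\sqrt{\log n/k})\big).$$
The events used after Theorem 2 fail with total probability at most $1/n\le\eta$.

Substituting in (11), with $a=(k-k_0)/\operatorname{tr}H'$, we obtain
$$\Big|\frac{\hat R(e)}{aR(e)}-1\Big|\le C\sqrt{\frac{\log n}k}+C\sqrt{\frac{(k+k_0^2)\Lambda K}n}.$$
For our choice of $k$, this is at most $\varepsilon$. ∎

It remains to show that differences between near neighbors are not too strongly correlated. The cutoff construction in the proof is a standard device for resistance metrics; see [4].

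**Lemma 4.** *Let $R$ have doubling dimension at most $d$, and let $K\ge k_0$. For each $x$, choose at most $k_0$ pairs $e\ni x$ with $R(e)\le K^2\nu_x$. Then the Gram matrix of the vectors $\Sigma^{1/2}b_e/\sqrt{\nu_x}$ has norm at most $(2^dK)^{Cd}$.*

*Proof.* Write $B(x,s)$ for the $R$-ball.

*Step 1: Cutoff functions.* Given $x$ and $s>0$, we construct $\phi:X\to[0,1]$ with
$$\phi=1\text{ on }B(x,s/16),\qquad\phi=0\text{ off }B(x,s),\qquad\mathcal E(\phi)\le2^{Cd}/s .$$
For $j\ge0$, cover the annulus $2^js\le R(x,\cdot)<2^{j+1}s$ by at most $2^{Cd}$ balls of radius $2^js/16$, centered in the annulus. For each center $z$, let $f_z$ be the potential with $f_z(x)=1$, $f_z(z)=0$ and $\mathcal E(f_z)=1/R(x,z)$. By (3), $f_z\le1/4$ on the ball around $z$, and $f_z\ge3/4$ on $B(x,s/16)$.

Truncate each function $2f_z-\frac12$ to $[0,1]$. Let $\phi$ be the minimum of these functions, or $\phi=1$ if there are none. The energy of a minimum is at most the sum of the energies. Hence $\mathcal E(\phi)\le\sum_j4\cdot2^{Cd}/(2^js)$, as required.

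*Step 2: A local inequality.* Let $e=\{x,x'\}$ be a pair chosen at $x$. Take $s_x=2^{Cd}K^2\nu_x$, with $C$ so large that $\phi(x')=1$ and $R(e)\mathcal E(\phi)\le1/4$.

Given $f$, change its sign if necessary so that $\theta=f(x)-f(x')\ge0$. Let $\tilde f$ be $f-f(x')$ truncated to $[0,\theta]$. Let $\mathcal E_x(f)$ be the energy of $f$ on the edges that meet $B(x,s_x)$. By (3),
$$\theta^2\le R(e)\,\mathcal E(\phi\tilde f)\le2R(e)\,\mathcal E_x(f)+2R(e)\,\theta^2\mathcal E(\phi).$$
Therefore $(b_e^Tf)^2/\nu_x\le4K^2\mathcal E_x(f)$.

*Step 3: One scale.* The points with $2^j\le\nu_x<2^{j+1}$ are $2^j$-separated. By doubling, any vertex lies in at most $(2^dK)^{Cd}$ of their balls $B(x,s_x)$. Summing Step 2 over the pairs chosen at these points gives
$$\sum(b_e^Tf)^2/\nu_x\le(2^dK)^{Cd}\,\mathcal E(f).$$
The Gram matrix of one scale thus has norm at most $(2^dK)^{Cd}$.

*Step 4: All scales.* Sort the indices $j$ by their residue modulo $\lceil2\log_2n\rceil+1$. Consider two pairs in the same class but at different scales, chosen at $x$ and $\tilde x$ with $\nu_x<\nu_{\tilde x}$. Then $\nu_{\tilde x}\ge n^2\nu_x$. By the last inequality in (3), their Gram entry has modulus at most $K^2\sqrt{\nu_x/\nu_{\tilde x}}\le K^2/n$.

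There are at most $nk_0$ vectors, so these entries add at most $K^2k_0$ to the norm of a class. Summing over the $O(\log n)$ classes proves the lemma. ∎

Theorem 3 also recovers folders exactly when the levels of a tree are separated. Suppose in addition that $R(x,x')$ equals the diameter of the smallest folder containing $x$ and $x'$. Suppose that each folder has at most $1-\kappa$ times the diameter of its parent. If $\varepsilon\le\kappa/2$, then $(1+\varepsilon)(1-\kappa)<1-\varepsilon$. All $\hat R$-distances inside a folder are then smaller than all $\hat R$-distances leaving it. Every folder is therefore a single-linkage cluster of $\hat R$.

## 7. Lower bounds

We finally show that the rates above are sharp for trees, in the ranges claimed. We also show that columns beyond the first $n$ do not help in the worst case.

**Theorem 4.** *Let $n$ be a sufficiently large power of two, and let $p\ge1$.*

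1. *For every estimator $\hat\Sigma$ there are $\Gamma$ and a covariance $\Sigma$, both Brownian and Haar, such that with probability at least $1/2$,*
$$\Delta(\hat\Sigma,\Sigma)\ge c\min\{n,\ n\log n/N\}.$$
2. *For every estimator $\hat R$ there are $\Gamma$ and a Brownian $\Sigma$, with $R$ of doubling dimension at most $C$, such that with probability at least $1/2$,*
$$\inf_{a>0}\max_e\Big|\frac{\hat R(e)}{aR(e)}-1\Big|\ge c\min\{1,\sqrt{\log n/N}\}.$$

*For $p\le n$ one can take $\Gamma=I$.*

*Proof.* We first reduce to $N$ independent columns. This is immediate if $p\le n$. If $p>n$, take
$$T=\begin{pmatrix}I_n&tG\\0&I_{p-n}\end{pmatrix},$$
where $G$ is an independent standard Gaussian matrix. The first block $M_{[n]}$ has independent $N(0,\Sigma)$ columns. Given this block, and after averaging over $G$, the remaining columns are independent with covariance $t^2M_{[n]}M_{[n]}^T+\Sigma$.

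The matrix $M_{[n]}$ is almost surely invertible. As $t\to\infty$, deleting the term $\Sigma$ therefore changes the joint law by $o(1)$ in total variation. After this deletion, the remaining columns carry no further information about $\Sigma$. For a finite family of covariances, a lower bound on the average error probability with $N$ independent columns thus holds, up to $o(1)$, for some fixed $\Gamma$.

Put $\tau^2=c\min\{1,\log n/N\}$, with $c$ small.

For (i), let $\pi$ be a perfect matching between two fixed halves of $X$, with adjacency matrix $A_\pi$. Put $\Sigma_\pi=I+\tau A_\pi$. This covariance is Brownian and Haar for any binary tree whose two-point folders are the pairs of $\pi$.

A given matching shares more than half of its pairs with at most $2^{n/2}(n/4)!$ matchings. Greedy selection therefore gives $e^{cn\log n}$ matchings, any two of which share at most half of their pairs. For two of these and any $a>0$,
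$$\delta(\Sigma_\pi,a\Sigma_{\pi'})\ge\frac{\|\Sigma_\pi-a\Sigma_{\pi'}\|_F}{\|\Sigma_\pi+a\Sigma_{\pi'}\|}\ge c\tau\sqrt n .$$
The Kullback–Leibler divergence of $N$ samples from $N(0,\Sigma_\pi)$, relative to $N(0,I)$, is $-\frac{Nn}4\log(1-\tau^2)\le Nn\tau^2/2$. By Fano's inequality, every rule misidentifies $\pi$ with average probability at least $3/4$. Now use (2).

For (ii), take the complete binary tree with $\sigma_I^2=|I|$. Its resistance metric is comparable to $\rho_{\mathcal T}$. Form $n/2$ alternatives, each by multiplying the two leaf variances in one two-point folder by $1+\tau$. All of them have bounded doubling dimension. Each has divergence at most $N\tau^2/2$ from the unperturbed model.

An estimate with relative error less than $c\tau$ would identify the perturbed folder as the one with the largest diameter among the two-point folders. Fano's inequality again completes the proof. ∎

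Thus Theorem 1 is minimax for both tree models. For fixed $d$ and $\eta$, Theorem 3 is optimal whenever $C\log n\le p\le\sqrt n/\mathrm{polylog}\,n$. In that range an unknown, arbitrary column covariance costs only a constant factor compared with independent columns.

## 8. Conclusion

For a separable Gaussian matrix, algebraic structure on one axis suffices to estimate the covariance of that axis, whatever the dependence along the other. For tree models, the matrix is worth a constant multiple of $\min(n,p)$ independent columns. When the two geometries come from weighted graphs, their metrics can be computed within polylogarithmic factors, and they organize the matrix coherently.

Three questions remain open. We have no polynomial-time implementation of Definition 5 for general models. We do not know whether accuracy $1\pm\varepsilon$ is possible for all networks, without a doubling condition. Finally, when $p$ is comparable to $n$, a gap remains between the term $n^{-1/4}$ in Theorem 3 and the lower bound $\sqrt{\log n/n}$.
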